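# Coherent information of Haar-random quantum codes under Pauli noise, beyond leading order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Haar-random code storing $k$ qudits in $N$ qudits loses its coherent information once the noise reaches the hashing bound. We determine the shape of this transition at every rate bounded away from one, including a single logical qudit. The mean loss is approximated by an explicit double integral of the error probabilities. For every Pauli channel, with arbitrary correlations, the approximation error is bounded independently of $N$. For qubits it is exponentially small whenever all but exponentially rare errors have weight a linear distance below $3(N+k)/8$. This range contains the whole hashing transition, and the constant $3/8$ cannot be increased. For depolarizing and fixed-weight noise in this range, the *relative* error is exponentially small, up to an additive $O(2^{k-N})$. Analogous bounds hold for qudits. We deduce the scaling functions of both noise models and the Marchenko–Pastur law at the fixed-weight transition. We also compute the coherent information of the depolarized code after Rényi-$\alpha$ postselection. At zero rate it follows a hyperbolic tangent, with exponent $\nu=1$ for every fixed $\alpha>1$.

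## I. Introduction

The threshold of a quantum code can be viewed as a phase transition of the noisy encoded state, with the coherent information $I_c$ as order parameter. Sommers, Jacoby, Weinstein, Huse and Gopalakrishnan [1] proposed Haar-random codes as a minimal model of this transition. For depolarizing noise of rate $p$ on qudits of dimension $q$, they used a replica limit to obtain, at leading order in $N$,

$$
\frac{I_c}{\ln q}\simeq\max\{-k,\ \min\{k,\ N(1-H(p))\}\}. \tag{1}
$$

Here $H(p)$ is the base-$q$ entropy of a single-qudit error.

Several questions were left open in Ref. [1]. Marchenko–Pastur statistics for fixed-weight errors were conjectured. The widths of the transitions were inferred from heuristics and numerics. The coherent information after soft postselection was not computed near its threshold, and its exponent for $1<\alpha<2$ was undetermined. Correlated noise lay outside the method, which sorts errors by weight.

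Rigorous work shows that Haar-random codes succeed below the hashing and Hamming bounds [2–4], and gives decay exponents for related decoupling errors [5, 6]. An exponent leaves a subexponential factor undetermined, and does not give the value of $I_c$ at the transition.

Here we replace Eq. (1) by a finite-size formula, Eq. (3), with proved error bounds. It is the formula one would obtain if all corrupted codewords were independent random vectors. They are far from independent: for one logical qubit, exponentially many of them are generated from two random vectors. We show that their correlations have an exponentially small effect on $I_c$ below an explicit error weight, and can have a nonvanishing effect at that weight.

Section II defines the model, and Sec. III states the main theorem. Sections IV and V apply it to fixed-weight and depolarizing errors. Section VI treats postselection, and Sec. VII compares the results with earlier work. The longer proofs are in the Supplemental Material.

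## II. Setup

Put $D=q^N$ and $K=q^k$. The encoder is a Haar-random isometry $V:\mathbb C^K\to\mathbb C^D$. With a reference $R$, the encoded state is

$$
\Psi=K^{-1/2}\sum_{i=1}^K|i\rangle_R\otimes V|i\rangle .
$$

The generalized Pauli operators $E_a$ on the physical system $Q$ are labeled by $a\in(\mathbb Z_q^2)^N$. The weight $|a|$ is the number of nonzero sites. A Pauli channel applies $E_a$ with probability $\mu_a$, where $\mu$ is any distribution. We write $\rho_{RQ}$ and $\rho_Q$ for the noisy states, and

$$
I_c=S(\rho_Q)-S(\rho_{RQ})\in[-\ln K,\ln K].
$$

Entropies denoted by $S$ use natural logarithms.

Two models are of particular interest. The *fixed-weight* channel is uniform on the $\Omega(w)=\binom Nw(q^2-1)^w$ errors of weight $w$. The *depolarizing* channel has $\mu_a=(1-p)^{N-|a|}[p/(q^2-1)]^{|a|}$. The base-$q$ Shannon and Rényi entropies of its single-site distribution are $H(p)$ and $H_\alpha(p)$.

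Throughout, $q\ge2$ and $\varepsilon>0$ are fixed, and

$$
1\le k\le(1-\varepsilon)N .
$$

Positive constants $c,C$ depend only on $q$ and $\varepsilon$, and on $\alpha$ where it appears. They may change between lines. In proofs we take $N$ large.

## III. General Pauli noise

The noise enters through a smoothed count of the errors with probability above $v$,

$$
n(v)=\sum_a\frac{\mu_a}{\mu_a+v}. \tag{2}
$$

Our formula for the loss $\ln K-I_c$ is

$$
\boxed{\ \mathcal L=\frac12\int_{D/K}^{DK}dB\int_0^\infty dv\ \min\Big\{1,\frac{n(v)}B\Big\}^2 .\ } \tag{3}
$$

Define the weight

$$
w_u=\tfrac12(1-q^{-2})(N+k).
$$

Call $\mu$ *$\varepsilon$-dilute* if $\mu(|a|>w_u-\varepsilon N)\le e^{-\varepsilon N}$. Call it *strongly $\varepsilon$-dilute* if this holds for every conditional distribution $\mu(\,\cdot\mid\mu_a\le s)$ that discards at most $KD$ errors. In particular, every distribution supported on weights at most $w_u-\varepsilon N$ is strongly $\varepsilon$-dilute, whatever its correlations.

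**Theorem 1.** Let $1\le k\le(1-\varepsilon)N$. Then

$$
\big|\ln K-\mathbb E I_c-\mathcal L\big|\le
\begin{cases}
C&\text{(a) for every Pauli channel},\\
Ce^{-cN}&\text{(b) if $\mu$ is $\varepsilon$-dilute},\\
Ce^{-cN}\mathcal L+CK/D&\text{(c) if $\mu$ is strongly $\varepsilon$-dilute}.
\end{cases}
$$

For every Pauli channel and $x>0$,

$$
\Pr\big(|I_c-\mathbb EI_c|>x\big)\le2\exp(-cKDx^2/N^2). \tag{4}
$$

By Eq. (4), the accuracy in (b) holds for all but a doubly exponentially small fraction of individual codes. Part (c) resolves the mean loss deep in the coding phase, where that loss is itself exponentially small.

The weight condition leaves room for the entire transition in Eq. (1). Indeed, $H$ is strictly concave, with $H(0)=0$ and $H(1-q^{-2})=2$. Hence

$$
H(w_u/N)\ge1+k/N+c . \tag{5}
$$

Both ends of the transition, $H(p)=1\pm k/N$, therefore occur a linear distance below $w_u$.

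For qubits, $w_u=3(N+k)/8$ is optimal.

**Theorem 2.** Let $q=2$ and $k\to\infty$, with $k\le(1-\varepsilon)N$ and $N+k$ even. There are Pauli channels satisfying

$$
\mu(|a|>w_u+\gamma N)\le2e^{-2\gamma^2N}\quad\text{for all }\gamma>0
$$

for which $\ln K-\mathbb EI_c-\mathcal L$ has a nonzero limit.

The mechanism behind both theorems is the overlap of $\mu$ with its translates. Set

$$
\beta(x)=\sum_a\sqrt{\mu_a\mu_{a+x}},\qquad
\eta=\max_{|L|=KD}\frac1{KD}\sum_{x\in L}\beta(x)\le1, \tag{6}
$$

where $L$ ranges over sets of Pauli labels. Correlations among corrupted codewords can matter only if $\mu$ has about $KD$ approximate periods. We bound the error of Eq. (3) by $C\eta^{2/7}+Ce^{-cN}$, and show that dilute noise has exponentially small $\eta$.

## IV. Fixed-weight error ensemble

For fixed-weight errors, the answer involves the function that appears in Page's entropy formula [7]:

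$$
\mathcal P(x)=\begin{cases}x/2,&x\le1,\\ \ln x+1/(2x),&x\ge1.\end{cases}
$$

**Corollary 3.** Let $w\le w_u-\varepsilon N$ and $\Omega=\Omega(w)$. Then

$$
\ln K-\mathbb EI_c=\big(1+O(e^{-cN})\big)\Big[\mathcal P\Big(\frac{K\Omega}D\Big)-\mathcal P\Big(\frac{\Omega}{KD}\Big)\Big]+O(K/D). \tag{7}
$$

If also $D/(K\Omega)\to\kappa\in(0,\infty)$, the mean spectral distribution of $D\rho_Q$ converges weakly to the Marchenko–Pastur law of mean $1$ and variance $\kappa$. The same holds for $KD\rho_{RQ}$ if $KD/\Omega\to\kappa$.

*Proof.* Insert $n(v)=\Omega/(1+\Omega v)$ in Eq. (3) and apply Theorem 1(c). For a flat error distribution, Eq. (S2) below is the Marchenko–Pastur equation [8]. Lemma S1, Lemma S2 and Eq. (S5) give convergence of the Stieltjes transforms on the negative real axis, which implies weak convergence. ∎

Near the hashing weight, $\Omega(w+1)/\Omega(w)$ is bounded and bounded away from $1$. For fixed $k$, the transition thus occupies $O(1)$ values of $w$. Its width in $w/N$ is $N^{-1/\nu}$ with $\nu=1$, and Eq. (7) is its scaling function.

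## V. Depolarizing error channel

Let $\Phi$ be the standard normal distribution function, and put $\sigma_p=\sqrt{p(1-p)}\,H'(p)$.

**Corollary 4.** For depolarizing noise with $\varepsilon\le p\le w_u/N-\varepsilon$, the bounds of Theorem 1(b) and (c) hold. They have the following consequences.

(i) Uniformly in this range,

$$
\frac{\mathbb EI_c}{\ln q}=k-\int_{-k}^k\Phi\Big(\frac{NH(p)-N-j}{\sigma_p\sqrt N}\Big)dj
+O\Big(\ln N\,\min\Big\{\frac k{\sqrt N},\sqrt{\ln N}\Big\}\Big). \tag{8}
$$

(ii) Fix $p$ in this range, and define

$$
z_p=\sqrt{1-p}+\sqrt{(q^2-1)p},\qquad \tilde p=\frac{\sqrt{(q^2-1)p}}{z_p},\qquad \chi=\ln\frac{(q^2-1)(1-p)}p .
$$

If $H(\tilde p)\le1-k/N-\varepsilon$, then

$$
\ln K-\mathbb EI_c=(1+o(1))\,\frac{K-K^{-1}}{2D}\,
\frac{z_p^{2N}}{\sqrt{4\pi N\tilde p(1-\tilde p)}}
\sum_{j\in\mathbb Z}\frac{j\chi/2}{\sinh(j\chi/2)}, \tag{9}
$$

where the $j=0$ term is $1$.

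For example, take $k=o(\sqrt N)$ and $p=p_c+x/\sqrt N$, where $H(p_c)=1$. Equation (8) gives

$$
\frac{\mathbb EI_c}{\ln K}\longrightarrow1-2\Phi\Big(\frac x{\sqrt{p_c(1-p_c)}}\Big).
$$

This proves the exponent $\nu=2$ predicted in Ref. [1] and identifies the scaling function. At positive rate, Eq. (8) describes the rounding of both corners of Eq. (1).

## VI. Postselection past threshold

Soft postselection [1] replaces the noisy state by the normalization of

$$
\rho_Q^{(\alpha-1)/2}\,\rho_{RQ}\,\rho_Q^{(\alpha-1)/2}.
$$

Let $I_{c,\alpha}$ be the von Neumann coherent information of this state. Define

$$
Z_1=q^{(1-\alpha)(k+NH_\alpha(p))},\qquad Z_2=q^{(1-\alpha)N},\qquad\theta=\frac{Z_1}{Z_1+Z_2}.
$$

**Theorem 5.** Fix a real $\alpha>1$. Consider depolarizing noise with $\varepsilon\le p\le1-q^{-2}-\varepsilon$, and let $1\le k\le(1-\varepsilon)N$. With probability at least $1-Ce^{-cN}$,

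$$
\operatorname{Tr}\rho_Q^\alpha=\big(1+O(e^{-cN})\big)(Z_1+Z_2),\qquad
I_{c,\alpha}=\theta\ln K+(1-\theta)I_c+O(e^{-cN}). \tag{10}
$$

If $k=o(N)$, then for large $N$, with the same probability bound,

$$
\frac{I_{c,\alpha}}{\ln K}=\tanh\Big[\frac{(\alpha-1)\ln q}2\big(N-k-NH_\alpha(p)\big)\Big]+O(e^{-cN}). \tag{11}
$$

The postselected state behaves as a mixture of a protected component and the state without postselection. Equation (11) confirms the threshold $H_\alpha(p)=1-k/N$ proposed in Ref. [1]. It also settles the exponent: at zero rate, $\nu=1$ for every fixed $\alpha>1$, whereas $\nu=2$ at $\alpha=1$.

## VII. Discussion

### A. Relation to other works

The model, the leading-order thresholds and the postselection protocol are from Ref. [1]. Achievability by Haar-random codes goes back to Refs. [2, 3]. Ma, Tan and Wright [4] proved that the codewords corrupted by $m$ orthogonal unitary errors are nearly orthonormal when $m\max\{K,\log^3D\}\ll D$. Lemma S3 is an elementary weighted estimate of the same kind, and our passage to Gaussian matrices is standard.

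Berta, Cheng and Yao [5] obtained relative-entropy decoupling exponents that are tight in a range of rates. Cheng, Gao, Li and Qiu [6] determined trace-distance exponents for decoupling by partial trace. Gaussian second-order terms are known for coding and decoupling at fixed error [9, 10], and Ref. [11] gives higher-order expansions for optimal codes at low noise. Those works cover settings that ours does not. For dilute Pauli noise, Theorem 1 instead determines the coherent information itself to exponential accuracy.

Reference [12] treats annealed Rényi-2 coherent information of random encoders. References [13, 14] compute an annealed fidelity after projection onto the code space. They find a sigmoid transition like Eq. (11), and Ref. [14] studies how $\nu$ depends on the ensemble. Rényi reweighting for stabilizer codes is studied in Refs. [15].

Equation (S2) is the classical equation for weighted sums of independent rank-one projectors [8]. Such equations also describe Page transitions with nonflat spectra [16]. Our contribution is to establish when it applies to Pauli orbits of a random code. The general theory of Ref. [17] uses a covariance parameter that is not small here. Its ratio to the matrix standard deviation is of order $K^{-1/2}$ at the fixed-weight transition of $\rho_Q$, and of order $1$ at that of $\rho_{RQ}$.

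Several proof techniques are borrowed. Gaussian integration by parts with the Poincaré inequality is developed in Ref. [18]. Lemma S2 uses the entropy form of Brascamp–Lieb inequalities [19], and is related in spirit to hypercontractivity in Hamming space [20]. The example in Theorem 2 is the symmetric counterpart of the Werner–Holevo channel [21].

### B. Generalizations

We have not treated non-Pauli noise or optimized the exponent $c$. The spectral statement in Corollary 3 concerns the bulk and does not exclude outlying eigenvalues. We prove optimality of $w_u$ only for qubits with $k\to\infty$. Theorem 2 shows that an $o(1)$-accurate formula for all Pauli channels must depend on which errors occur, and not only on the list of their probabilities, if it is to distinguish that example from noise obeying Eq. (3) with the same list.

---

# Supplemental Material

The proofs are arranged as follows.

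- Section S1 expresses both entropies through a resolvent.
- Sections S2, S3 and S4 prove parts (a), (b) and (c) of Theorem 1.
- Section S5 proves Theorem 2.
- Section S6 proves Corollary 4.
- Section S7 proves Theorem 5.

For matrices, $\operatorname{tr}$ is the normalized trace, $\|\cdot\|_s$ the Schatten norm and $\|\cdot\|$ the operator norm.

## S1. Entropies and resolvents

### A. A common form for the two states

Define a $d\times J$ matrix $\Gamma$ in each of two cases:

| State | $d$ | $J$ | $\Gamma$ |
|---|---|---|---|
| $\rho_Q$ | $D$ | $K$ | $V/\sqrt K$ |
| $\rho_{RQ}$ | $KD$ | $1$ | $\Psi$ |

In the second case, $E_a$ means $1_R\otimes E_a$. Let $X$ be the row of blocks $X_a=\sqrt{\mu_a}E_a\Gamma$, and put

$$
\rho=XX^\dagger,\qquad A=X^\dagger X,\qquad\lambda_a=\mu_a/J,\qquad\Lambda=\bigoplus_a\lambda_a1_J .
$$

The block diagonal of $A$ is $\Lambda$. The entropy deficits $\Delta=S(\Lambda)-S(\rho)$ satisfy

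$$
\ln K-I_c=\Delta_Q-\Delta_{RQ}.
$$

For $t>0$, set

$$
f(t)=\operatorname{tr}\frac\rho{\rho+t},\qquad\varphi(t)=\frac Jd\sum_a\frac{\lambda_a}{\lambda_a+t}.
$$

Integrating $x/(x+t)$ and using $\operatorname{Tr}\rho=\operatorname{Tr}\Lambda$ gives

$$
\Delta=d\int_0^\infty(\varphi-f)\,dt. \tag{S1}
$$

### B. The deterministic approximation

Define $f_*(t)\in(0,1)$ by

$$
f_*=\varphi(u),\qquad u=\frac t{1-f_*}. \tag{S2}
$$

The function $g\mapsto g-\varphi(t/(1-g))$ changes sign on $[0,1)$ and has slope at least $1$. The solution is therefore unique, and

$$
|g-f_*|\le\big|g-\varphi\big(t/(1-g)\big)\big|\qquad(0\le g<1). \tag{S3}
$$

Let $\psi(x)=x^2/2$ for $x\le1$ and $\psi(x)=x-\frac12$ for $x\ge1$. With $B=d/J$, we claim that

$$
\Delta_*(B):=d\int_0^\infty(\varphi-f_*)\,dt=d\int_0^\infty\psi(\varphi(u))\,du=B\int_0^\infty\psi\big(n(v)/B\big)\,dv. \tag{S4}
$$

Substitute $t=u(1-\varphi(u))$. The lower endpoint $u_0$ satisfies $u_0=0$ or $\varphi(u_0)=1$. Integration by parts gives

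$$
\int_0^{t}f_*=\int_{u_0}^{u}\Big(\varphi-\frac{\varphi^2}2\Big)+\frac{u_0}2-\frac{u\varphi(u)^2}2
=\int_0^{u}\big(\varphi-\psi(\varphi)\big)-\frac{u\varphi(u)^2}2 .
$$

Since $u-t=u\varphi(u)\le1/d$, letting $t\to\infty$ proves Eq. (S4).

Finally, $\partial_B[B\psi(n/B)]=-\frac12\min\{1,n/B\}^2$. Hence

$$
\mathcal L=\Delta_*(D/K)-\Delta_*(DK).
$$

### C. Gaussian comparison

Let $W$ be a $D\times K$ matrix of independent complex Gaussians of variance $1/D$. Its polar decomposition is $W=VT$, with $V$ Haar distributed and independent of $T$. The *Gaussian model* replaces $V$ by $W$. The entries of $\Gamma$ are then independent, with variance $1/(KD)$. Equation (S1) still holds in expectation, because $\mathbb E\operatorname{Tr}\rho=1$.

Put $\zeta=\|T^2-1\|$. Standard singular-value bounds [22] give

$$
\mathbb E\zeta^2\le CK/D,\qquad\Pr(\zeta>s)\le2e^{-cDs^2}\quad\text{for }C\sqrt{K/D}\le s\le1 .
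$$

The replacement multiplies $X$ on the right by $1\otimes T$ for $\rho_Q$, and on the left by $T^{\mathsf T}\otimes1$ for $\rho_{RQ}$. Each ordered eigenvalue of $\rho$ therefore changes by a factor in $[1-\zeta,1+\zeta]$. It follows that

$$
\mathbb E|f_{\rm Haar}(t)-f_{\rm Gauss}(t)|\le C\sqrt{K/D},\qquad
\mathbb E|\Delta_{\rm Haar}-\Delta_{\rm Gauss}|\le CN\sqrt{K/D}. \tag{S5}
$$

### D. Second moments and concentration

For the projector $\Pi=VV^\dagger$, unitary invariance gives

$$
\mathbb E\,\Pi\otimes\Pi=\frac{(K^2D-K)\,1+(KD-K^2)\,\mathrm{SWAP}}{D(D^2-1)} .
$$

Thus, in the Haar model and for $x\ne0$,

$$
\mathbb E\|\Gamma^\dagger E_x\Gamma\|_2^2=
\frac{D-1/K}{D^2-1}\ \ (\rho_Q),\qquad\frac{D-K}{K(D^2-1)}\ \ (\rho_{RQ}). \tag{S6}
$$

Both expressions are at most $1/d$ and equal $(1+O(K/D))/d$. If $\rho_{\mathcal E}=\sum_{a\in\mathcal E}X_aX_a^\dagger$, expanding the square yields

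$$
\mathbb E\operatorname{tr}(d\rho_{\mathcal E}-1)^2\le d\max_{a\in\mathcal E}\lambda_a+(1-\mu(\mathcal E))^2. \tag{S7}
$$

Entanglement entropy is Lipschitz on unit vectors, with constant of order the logarithm of the dimension [23]. Write $V$ as $K$ columns of a Haar unitary. Then $I_c$ is a $CN/\sqrt K$-Lipschitz function of that unitary in Hilbert–Schmidt norm. A $1$-Lipschitz function on $U(D)$ deviates from its mean by more than $x$ with probability at most $2e^{-cDx^2}$ [24]. This proves Eq. (4).

## S2. The resolvent under arbitrary Pauli noise

**Lemma S1.** In the Gaussian model, for every $\mu$ and $y=td>0$,

$$
|\mathbb Ef(t)-f_*(t)|\le\sqrt{2\eta}\;y^{-3/2}(1+1/y)^{1/4}.
$$

*Proof.* Put $G=(\rho+t)^{-1}$, $\bar f=\mathbb Ef$ and $\bar u=1/\mathbb E\operatorname{tr}G$. Then

$$
\bar f\le\min\{1,1/y\},\qquad\bar u=\frac t{1-\bar f}\le t+\frac1d,
$$

where the last step is Jensen's inequality.

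*Pauli coefficients.* The map $\Gamma\mapsto E_z\Gamma$ preserves the law of $\Gamma$ and conjugates $G$ by $E_z$. Hence $\mathbb E\operatorname{tr}(E_xG)=0$ for $x\neq0$.

Let $\omega_x=\operatorname{Var}\operatorname{tr}(E_xG)$. Bessel's inequality, applied to $G-1/t=-\rho G/t$, gives

$$
\sum_x\omega_x\le\frac{\bar f}{t^2}\le\frac1{yt^2}.
$$

Under a variation $\dot X$, the function $\operatorname{tr}(E_xG)$ varies by

$$
-d^{-1}\operatorname{Tr}\big[GE_xG(\dot XX^\dagger+X\dot X^\dagger)\big].
$$

The map $\Gamma\mapsto X$ is a Hilbert–Schmidt isometry. The Gaussian Poincaré inequality therefore gives

$$
\omega_x\le\frac2{KD}\,\frac{\mathbb E\operatorname{Tr}(G^2\rho)}{d^2t^2}\le\frac1{KD}\,\frac2{yt^2}.
$$

So the numbers $yt^2\omega_x/2$ sum to at most $1$, and each is at most $1/(KD)$. By the definition of $\eta$,

$$
\sum_x\beta(x)\omega_x\le\frac{2\eta}{yt^2}. \tag{S8}
$$

*Integration by parts.* Let $M=X^\dagger GX$, so that $0\le M\le1$. Write $m_{ba}=\operatorname{Tr}(X_b^\dagger GX_a)$ for the traces of its blocks. Apply

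$$
\mathbb E[\bar\Gamma_{ij}F]=(dJ)^{-1}\,\mathbb E\,\partial F/\partial\Gamma_{ij}
$$

to the factor $\Gamma^\dagger$ in $m_{aa}$. The result is

$$
\mathbb Em_{aa}=\frac{J\lambda_a}{\bar u}-\sum_b\sqrt{\lambda_a\lambda_b}\;\mathbb E\big[\operatorname{tr}(E_a^\dagger GE_b)\,m_{ba}\big].
$$

Set $\xi_{ab}=\operatorname{tr}(E_a^\dagger GE_b)-\delta_{ab}/\bar u$. Since $E_bE_a^\dagger$ is a phase times $E_{b-a}$, we have $\mathbb E|\xi_{ab}|^2=\omega_{b-a}$. Solving for $\mathbb Em_{aa}$ and summing over $a$ gives

$$
d\bar f=d\varphi(\bar u)-\mathcal R,\qquad
\mathcal R=\sum_{a,b}\frac{\sqrt{\lambda_a\lambda_b}}{1+\lambda_a/\bar u}\,\mathbb E[\xi_{ab}m_{ba}].
$$

*The remainder.* Because $M^2\le M$, we have $\sum_a|m_{ba}|^2\le Jm_{bb}$. Also,

$$
\mathbb Em_{bb}\le J\min\{1,\lambda_b/t\}\le J\sqrt{\lambda_b/t},\qquad
\frac{\lambda_a}{(1+\lambda_a/\bar u)^2}\le\sqrt{\lambda_a\bar u}.
$$

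Apply Cauchy–Schwarz first to the expectation and the sum over $a$, and then to the sum over $b$:

$$
|\mathcal R|\le\Big(\frac{\bar u}t\Big)^{1/4}\sum_b\sqrt{\mu_b}\Big(\sum_a\sqrt{\mu_a\mu_b}\,\omega_{b-a}\Big)^{1/2}
\le\Big(1+\frac1y\Big)^{1/4}\Big(\sum_x\beta(x)\omega_x\Big)^{1/2}.
$$

Equation (S3) gives $|\bar f-f_*|\le|\mathcal R|/d$. Equation (S8) completes the proof. ∎

Integrate the lemma over $y$, using the trivial bound $1$ for $y\le\eta^{2/7}$. With Eq. (S5), this gives for Haar codes

$$
|\mathbb E\Delta-\Delta_*|\le C\eta^{2/7}+CN\sqrt{K/D}. \tag{S9}
$$

Since $\eta\le1$ and $K/D\le q^{-\varepsilon N}$, Theorem 1(a) follows.

## S3. Dilute noise has few approximate periods

**Lemma S2.** If $\mu$ is $\varepsilon$-dilute, then $\eta\le2e^{-cN}$.

*Proof.* Put $h=2\ln q/(1-q^{-2})$. Then $h>1$ and $hw_u=\ln(KD)$. We first show that there is $s\in(0,1)$ such that all nonnegative functions on $\mathbb Z_q^2$ satisfy

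$$
\sum_{a,b}f_1(a)f_2(b)f_3(b-a)e^{-sh|a|}\le e^{s\varepsilon/2}\|f_1\|_2\|f_2\|_2\|f_3\|_{1/(1-s)}. \tag{S10}
$$

The norms use counting measure.

Assume the left side is nonzero. Draw $(\mathsf a,\mathsf b)$ with probability proportional to its summand, and put $\mathsf x=\mathsf b-\mathsf a$. The Gibbs inequality gives $\mathbb E\ln f_1(\mathsf a)\le\ln\|f_1\|_2-S(\mathsf a)/2$, and similarly for $f_2$ and $f_3$. Hence the logarithm of the left side, minus the logarithms of the three norms, is at most

$$
s\big[S(\mathsf x)-h\Pr(\mathsf a\ne0)\big]-\tfrac12\big[I(\mathsf x;\mathsf a)+I(\mathsf x;\mathsf b)\big]. \tag{S11}
$$

Suppose both mutual informations vanish. Translating the law of $\mathsf a$ by any possible value of $\mathsf x$ then gives the law of $\mathsf b$. So the law of $\mathsf a$ is invariant under the subgroup $\mathcal H$ generated by differences of those values. Consequently,

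$$
S(\mathsf x)\le\ln|\mathcal H|\le h\big(1-1/|\mathcal H|\big)\le h\Pr(\mathsf a\ne0).
$$

The middle inequality is concavity of $1-e^{-z}$ on $[0,2\ln q]$.

Consider the compact set of joint laws on which the first bracket in Eq. (S11) is at least $\varepsilon/2$. On this set the second bracket never vanishes, so it has a positive lower bound. For small enough $s$, expression (S11) is therefore at most $s\varepsilon/2$ for every law. This proves Eq. (S10).

Apply Eq. (S10) one site at a time, replacing each function by its partial norm. This gives the same inequality on $N$ sites, with constant $e^{s\varepsilon N/2}$. Take $f_1=f_2=\sqrt\mu$, and let $f_3$ be the indicator of a set $L$ of size $KD$. Then

$$
\frac1{KD}\sum_{x\in L}\ \sum_{|a|\le w_u-\varepsilon N}\sqrt{\mu_a\mu_{a+x}}
\le e^{sh(w_u-\varepsilon N)+s\varepsilon N/2}(KD)^{-s}\le e^{-s\varepsilon N/2}.
$$

By Cauchy–Schwarz, the remaining $a$ contribute at most $e^{-\varepsilon N/2}$. ∎

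Together with Eq. (S9), this proves Theorem 1(b).

## S4. Relative accuracy

Let $\delta=e^{-c_0N}$, where $c_0>0$ is a sufficiently small constant. In particular, we require $K/D\le\delta^6$.

### A. A weighted Gram matrix

**Lemma S3.** Let $\ell_a\in[0,1]$ satisfy $(J/d)\sum_a\ell_a\le\delta$. In the Gaussian model, the matrix with blocks

$$
Y_{ab}=\sqrt{\ell_a\ell_b}\,\big(J\,\Gamma^\dagger E_a^\dagger E_b\Gamma-\delta_{ab}1_J\big)
$$

satisfies $\Pr(\|Y\|>\delta^{1/4})\le CD^{-10}$.

*Proof.* Expand $\mathbb E\operatorname{Tr}Y^{2m}$ over cyclic sequences $a_1,\dots,a_{2m}$. Wick contractions are indexed by permutations $\tau$ of $2m$ points. Centering removes exactly those with a fixed point, so $\tau$ has $r\le m$ cycles. Its contribution is

$$
d^{-2m}J^{r'}\prod_i\ell_{a_i}\prod_{\text{cycles of }\tau}\operatorname{Tr}\prod_{i\in\text{cycle}}E_{a_i}^\dagger E_{a_{i+1}} .
$$

Here $r'$ counts the cycles of $(1\,2\cdots2m)^{-1}\tau$. The triangle inequality for transposition length gives $r'\le2m+1-r$.

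Form a directed multigraph whose vertices are the cycles of $\tau$. Edge $i$ joins the cycle containing $i-1$ to the cycle containing $i$. The edges form a closed walk through all vertices, so the graph is connected.

The product of traces vanishes unless $(a_i)$ is a conserved flow on this graph, in which case it has modulus $d^r$. A conserved flow is determined by its values on the $2m+1-r$ edges outside a spanning tree. Bound $\ell_{a_i}$ by $1$ on tree edges. The total contribution of $\tau$ is then at most

$$
d^{r-2m}\Big(J\sum_a\ell_a\Big)^{2m+1-r}\le d\,\delta^m .
$$

Markov's inequality bounds the required probability by $(2m)!\,d\,\delta^{m/2}$. A large constant $m$ suffices. ∎

### B. Large $t$

Let $t_1=\inf\{t>0:\varphi(t)\le\delta\}$. For $t>t_1$, return to the Haar model and set

$$
\ell_a=\frac{\lambda_a}{\lambda_a+t},\qquad Y=(\Lambda+t)^{-1/2}(A-\Lambda)(\Lambda+t)^{-1/2}.
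$$

We claim that $\|Y\|\le C\delta^{1/4}$, except with probability $CD^{-10}$. Outside an event of that probability, $\zeta\le\delta^{1/4}$, and Lemma S3 places $A_{\rm Gauss}+t$ between $(1\pm\delta^{1/4})(\Lambda+t)$. For $\rho_{RQ}$, the matrix $A_{\rm Gauss}$ lies between $(1\pm\zeta)A$. For $\rho_Q$, it equals $(1\otimes T)A(1\otimes T)$, and $1\otimes T$ commutes with $\Lambda$. The claim follows in both cases.

The diagonal blocks of $Y$ vanish, so

$$
d(\varphi-f)=t\operatorname{Tr}\big[(A+t)^{-1}-(\Lambda+t)^{-1}\big]
=\operatorname{Tr}\Big[\frac t{\Lambda+t}\,\frac{Y^2}{1+Y}\Big].
$$

On the good event, dropping $(1+Y)^{-1}$ causes a relative error $O(\delta^{1/4})$.

The bad event is empty for $t\ge\delta^{-1/4}$, since $\|A-\Lambda\|\le1$. For smaller $t$, both $d(\varphi-f)$ and $\operatorname{Tr}Y^2$ lie in $[0,D^5]$. The bad event therefore contributes $O(D^{-4})$ after integration.

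Equation (S6) gives

$$
\mathbb E\operatorname{Tr}\Big[\frac t{\Lambda+t}Y^2\Big]=\big(1+O(K/D)\big)\frac{J^2}d\sum_{a\ne b}(1-\ell_a)\ell_a\ell_b .
$$

Restoring the terms $a=b$ changes the integral by $O(J/d)$, because $\int_0^\infty(1-\ell_a)\ell_a^2\,dt=\lambda_a/2$. The unrestricted sum, multiplied by $J^2/d$, equals $d\,t\,\varphi|\varphi'|$.

On the deterministic side, Eq. (S2) gives $u-t=u\varphi(u)=(1+O(\delta))t\varphi(t)$. Also, $\varphi'$ varies by a factor $1+O(\delta)$ on $[t,u]$. Hence $\varphi-f_*=(1+O(\delta))t\varphi|\varphi'|$. Altogether,

$$
\Big|d\int_{t_1}^\infty(\mathbb Ef-f_*)\,dt\Big|\le C\delta^{1/4}\Delta_*+CJ/d. \tag{S12}
$$

### C. Small $t$

Suppose $t_1>0$, so that $\varphi(t_1)=\delta$. Put $t_2=\delta^{-4}t_1$ and discard the errors with $\lambda_a>t_2$. Their number $j$ satisfies $Jj/d\le2\varphi(t_2)\le2\delta$. In particular, $j\le KD$.

Discarding them changes $f$ by at most $Jj/d$, by eigenvalue interlacing. It changes $\varphi$ uniformly by at most the same amount. By Eq. (S3), the same bound holds for $f_*$.

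The remaining errors have total probability

$$
P\le(t_1+t_2)\,d\varphi(t_1)\le2\delta^{-3}t_1d .
$$

If $P=0$, both truncated functions vanish. Otherwise, the normalized remaining distribution is $\varepsilon$-dilute by hypothesis. Normalization replaces $t$ by $t/P$, so for $t\ge\delta^3t_1$ we may use Lemma S1 with $y\ge\delta^6/2$. By Lemma S2 and Eq. (S5), the truncated functions $\mathbb Ef$ and $f_*$ differ by at most

$$
C\sqrt\eta\,\delta^{-11}+C\sqrt{K/D}\le C\delta^3,
$$

provided $c_0$ is small enough. Using the bound $1$ for $t<\delta^3t_1$, we obtain

$$
d\int_0^{t_1}|\mathbb Ef-f_*|\,dt\le C\,t_1d\,\big(\delta^3+\varphi(t_2)\big).
$$

Equation (S4) implies $t_id\,\varphi(t_i)^2\le2\Delta_*$ for $i=1,2$. Therefore $t_1d\,\delta^3\le2\delta\Delta_*$, and

$$
t_1d\,\varphi(t_2)=\delta\,\big(t_1d\,\delta^2\big)^{1/2}\big(t_2d\,\varphi(t_2)^2\big)^{1/2}\le2\delta\Delta_* .
$$

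With Eq. (S12), this proves

$$
|\mathbb E\Delta-\Delta_*|\le C\delta^{1/4}\Delta_*+CK/D. \tag{S13}
$$

### D. Subtracting the deficits

It remains to control cancellation between $\Delta_Q$ and $\Delta_{RQ}$. Put $B=D/K$. Let $n(v_0)=B$, or take $v_0=0$ if there is no solution. The function $vn(v)$ increases, so $n(v)\le\min\{D^2,Bv_0/v\}$ for $v\le v_0$. Hence

$$
\int_0^{v_0}n\,dv\le Bv_0(1+2\ln D).
$$

It follows that

$$
\Delta_*(DK)\le\Delta_*(B)\le CN\,B\int_0^\infty\min\{1,n/B\}^2dv\le CN\mathcal L .
$$

For the last step, restrict the outer integral in Eq. (3) to $[B,2B]$. Equation (S13) now proves Theorem 1(c). ∎

## S5. Failure at the critical weight

Fix a large integer $j$, and put

$$
s=(N+k)/2-j,\qquad d_0=2^s,\qquad\kappa=4^{-j}.
$$

Let $\mu$ be uniform on the symmetric Pauli matrices of the first $s$ qubits. There are $\Omega=d_0(d_0+1)/2$ of them. They make up at least half of all Paulis on those qubits, so Hoeffding's inequality gives the weight bound in Theorem 2.

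As in Corollary 3, $\Delta_*(B)=\mathcal P(\Omega/B)$. Since $\Omega/(KD)\to\kappa/2$, we have $\Delta_*(DK)\to\kappa/4$.

For $\rho_Q$, Eq. (S7) gives

$$
0\le\ln D-\mathbb ES(\rho_Q)\le\mathbb E\operatorname{tr}(D\rho_Q-1)^2\le\frac D{K\Omega}\to0 .
$$

Thus $\mathbb E\Delta_Q-\Delta_*(D/K)\to0$.

The spectrum of $\rho_{RQ}$ can be found exactly. Sums over all $s$-qubit Paulis obey $\sum_EEOE=d_0\operatorname{Tr}(O)1$ and $\sum_EEOE^{\mathsf T}=d_0O^{\mathsf T}$. The channel on these qubits is therefore

$$
O\mapsto\frac{\operatorname{Tr}(O)1+O^{\mathsf T}}{d_0+1}.
$$

Write the Schmidt decomposition between these qubits and the rest of $RQ$ as

$$
\Psi=\sum_{i=1}^{d_0}\sqrt{x_i/d_0}\;e_i\otimes e_i' .
$$

For $i<l$, the output restricted to the span of $\bar e_l\otimes e_i'$ and $\bar e_i\otimes e_l'$ is

$$
\frac1{2\Omega}\begin{pmatrix}x_i&\sqrt{x_ix_l}\\ \sqrt{x_ix_l}&x_l\end{pmatrix}.
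$$

Each $\bar e_i\otimes e_i'$ has eigenvalue $x_i/\Omega$. The nonzero eigenvalues are thus $(x_i+x_l)/(2\Omega)$ for $i\le l$.

The two sides of the cut have dimension ratio $\kappa$. By the Gaussian comparison in Sec. S1 and the Marchenko–Pastur theorem, the empirical law of the $x_i$ converges to the Marchenko–Pastur law of variance $\kappa$. The $x_i$ are bounded by a constant except with exponentially small probability [22], and $\Delta_{RQ}=O(N)$ always. Consequently,

$$
\mathbb E\Delta_{RQ}\to\mathbb E[z\ln z],
$$

where $z$ is the average of two independent variables with that law.

The second, third and fourth central moments of the Marchenko–Pastur law are $\kappa$, $\kappa^2$ and $2\kappa^2+\kappa^3$. Those of $z$ are therefore $\kappa/2$, $\kappa^2/4$ and $5\kappa^2/8+O(\kappa^3)$. Since $|z-1|\le3\sqrt\kappa$, Taylor's theorem gives

$$
\mathbb E[z\ln z]=\frac\kappa4-\frac{\kappa^2}{24}+\frac{5\kappa^2}{96}+O(\kappa^{5/2}).
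$$

Hence $\ln K-\mathbb EI_c-\mathcal L$ converges to $-\kappa^2/96+O(\kappa^{5/2})$. This is nonzero for large fixed $j$, which proves Theorem 2. ∎

## S6. Evaluation for depolarizing noise

### A. Strong diluteness

The probability $\mu_a$ decreases with weight, so any discarded set is a Hamming ball. If it has at most $KD$ elements, its radius $w$ satisfies $w/N<1-q^{-2}$ and $H(w/N)\le1+k/N+o(1)$. By Eq. (5) and the hypothesis on $p$, there is $\gamma>0$ with

$$
\max\{w+1,pN\}\le w_u-3\gamma N .
$$

Beyond weight $w_u-2\gamma N$, the ratio of successive binomial probabilities is at most $1-c$. The conditional probability of a weight above $w_u-\gamma N$ is therefore exponentially small. Thus $\mu$ is strongly $\varepsilon'$-dilute for some $\varepsilon'>0$, and Theorem 1(b) and (c) apply.

### B. The transition

Put $F(v)=vn(v)=\mathbb E_{a\sim\mu}[v/(v+\mu_a)]$. Equation (3) becomes

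$$
\mathcal L=\int_{D/K}^{DK}e(B)\frac{dB}B,\qquad e(B)=\frac12\int_0^\infty\min\{1,F(z/B)/z\}^2dz .
$$

The last expression is monotone in $F$, and equals $F$ when $F$ is constant. Values of $z$ outside $[1/N,N]$ contribute at most $1/N$. Bounding $F$ on that interval gives

$$
\Pr_{a\sim\mu}\Big(\mu_a\le\frac1{N^2B}\Big)-\frac2N\le e(B)\le\Pr_{a\sim\mu}\Big(\mu_a\le\frac{N^2}B\Big)+\frac2N .
$$

The variable $-\log_q\mu_a$ is a sum of $N$ independent bounded variables, each with mean $H(p)$ and variance $\sigma_p^2$. Write $B=q^{N+j}$. By the Berry–Esseen theorem, $e(B)$ equals the integrand of Eq. (8) up to $O(\ln N/\sqrt N)$. Hoeffding's inequality improves this error to $O(1/N)$ when $|NH(p)-N-j|>C\sqrt{N\ln N}$. Integrating over $j$ proves (i).

### C. Low noise

Replacing the minimum in Eq. (3) by $n/B$ gives

$$
\frac{K-K^{-1}}{2D}\int_0^\infty n^2dv .
$$

With $g(x)=(x/2)/\sinh(x/2)\le1$, termwise integration gives

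$$
\int_0^\infty n^2dv=\sum_{a,b}\sqrt{\mu_a\mu_b}\;g\big(\ln(\mu_a/\mu_b)\big)=z_p^{2N}\,\mathbb E\,g\big(\chi(\mathsf w-\mathsf w')\big).
$$

Here $\mathsf w,\mathsf w'$ are independent $\mathrm{Binomial}(N,\tilde p)$ variables. The local central limit theorem and dominated convergence yield the right side of Eq. (9).

The replacement matters only where $n>D/K$. By the hypothesis on $H(\tilde p)$, we can choose $\gamma>0$ so that the ball of radius $(\tilde p+\gamma)N$ has at most $D/(2K)$ elements. Where $n>D/K$, errors outside this ball supply at least half of $n$. Therefore

$$
\int_{n>D/K}n^2dv\le4\Big(\sum_{|a|>(\tilde p+\gamma)N}\sqrt{\mu_a}\Big)^2\le4z_p^{2N}e^{-4\gamma^2N}.
$$

This is negligible. So is the term $CK/D$ in Theorem 1(c), since $z_p>1$. This proves (ii). ∎

## S7. Soft postselection

### A. Reduction to a norm estimate

Use the matrices for $\rho_Q$. The purified noisy state has coefficient matrix $X$. Its rows are indexed by $Q$, and its columns by $R$ and the environment $\mathsf E$, which records $a$.

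Up to transposition, the state on $R\mathsf E$ is $A$ before postselection and $A^\alpha/\operatorname{Tr}A^\alpha$ afterward. In both cases the coherent information is the conditional entropy $S(R|\mathsf E)$.

Put $Z=Z_1+Z_2$, and note that $Z_1=\operatorname{Tr}\Lambda^\alpha$. Call a random matrix $Y$ *negligible* if $\|Y\|_{2\alpha}^{2\alpha}\le Ce^{-cN}Z$ with probability at least $1-Ce^{-cN}$. By Markov's inequality, such a bound in expectation suffices.

We use two published inequalities. The first is the Lipschitz bound for the Mazur map [26]: for positive matrices,

$$
\|A^\alpha-A'^\alpha\|_1\le C_\alpha\|A-A'\|_\alpha\max\{\|A\|_\alpha,\|A'\|_\alpha\}^{\alpha-1}.
$$

Suppose $X-X'$ is negligible and $A'=X'^\dagger X'$ has $\operatorname{Tr}A'^\alpha=(1+O(e^{-cN}))Z$. Hölder's inequality and this bound give

$$
\|A^\alpha-A'^\alpha\|_1\le Ce^{-cN}Z .
$$

All dimensions are $e^{O(N)}$, so Fannes' inequality lets us compute $I_{c,\alpha}$ from $A'$ with exponentially small error.

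The second is the noncommutative Khintchine inequality [25]. For a matrix $Y$ linear in independent centered Gaussians, and $r\ge1$,

$$
\mathbb E\|Y\|_{2r}^{2r}\le C_r\big[\operatorname{Tr}(\mathbb EYY^\dagger)^r+\operatorname{Tr}(\mathbb EY^\dagger Y)^r\big].
$$

Let $X_{\mathcal E}$ retain only the blocks in $\mathcal E$. Since $\mathbb E[W\mid V]=(\mathbb E\operatorname{tr}T)V$ and $\mathbb E\operatorname{tr}T\ge1/2$, Jensen's inequality transfers the bound to Haar codes:

$$
\mathbb E\|X_{\mathcal E}\|_{2r}^{2r}\le C_r\,\mu(\mathcal E)\Big[D^{1-r}+\max_{a\in\mathcal E}\lambda_a^{r-1}\Big]. \tag{S14}
$$

### B. Splitting the errors

Take $\delta=e^{-c_0N}$ with $c_0$ small. Call an error *heavy* if $\lambda_a>1/(\delta D)$, *light* if $\lambda_a<\delta/D$, and *intermediate* otherwise. Write $X=X_h+X_i+X_l$ accordingly.

There are at most $\delta D/K$ heavy errors. Apply Lemma S3 with $\ell$ their indicator, and use the tail bound on $\zeta$. With probability $1-O(D^{-10})$, the matrix $(E_aV)_{a\text{ heavy}}$ is within $C\delta^{1/4}$ of an isometry $U_h$ in operator norm. Hence $X_h-U_h\Lambda_h^{1/2}$ is negligible.

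Choose $\gamma>0$ such that $H(p)-H_\alpha(p)\ge2\gamma$ throughout the allowed interval of $p$.

*Case 1: $H(p)\le1-k/N+\gamma$.* Here $Z_2/Z_1\le q^{-(\alpha-1)\gamma N}$. Equation (S14) gives

$$
\mathbb E\|X_i+X_l\|_{2\alpha}^{2\alpha}\le C\delta^{1-\alpha}Z_2 .
$$

So $X_i+X_l$ is negligible for small $c_0$. Also, $0\le Z_1-\operatorname{Tr}\Lambda_h^\alpha\le\delta^{1-\alpha}Z_2$.

Take $X'=U_h\Lambda_h^{1/2}$. The normalized state $\Lambda_h^\alpha$ is a product with $R$ maximally mixed, so its conditional entropy is $\ln K$. Since $\theta=1-O(e^{-cN})$, Eq. (10) follows.

*Case 2: $H(p)>1-k/N+\gamma$.* By Hoeffding's inequality, the errors that are not light have total probability at most $e^{-c_1N}$. The constant $c_1$ is independent of $c_0$ once $c_0$ is small. Equation (S14) then makes $X_i$ negligible. Moreover,

$$
0\le Z_1-\operatorname{Tr}\Lambda_h^\alpha\le\big(e^{-c_1N}\delta^{1-\alpha}+\delta^{\alpha-1}\big)Z_2 .
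$$

The light errors supply at least $D$ columns. We can therefore write $X_l=\rho_l^{1/2}U_l$, with $U_lU_l^\dagger=1$ and $U_l$ supported on those columns. Using $|\sqrt x-1|\le|x-1|$ and Cauchy–Schwarz,

$$
\frac{\mathbb E\|X_l-U_l/\sqrt D\|_{2\alpha}^{2\alpha}}{Z_2}
\le\big(\mathbb E\operatorname{tr}(D\rho_l-1)^2\big)^{1/2}\big(1+\mathbb E\operatorname{tr}(D\rho_l)^{2\alpha-1}\big)^{1/2}.
$$

The first factor is exponentially small by Eq. (S7). The second is bounded, by Eq. (S14) with $r=2\alpha-1$. Thus $X_l-U_l/\sqrt D$ is negligible.

The matrix $U_hU_h^\dagger U_l/\sqrt D$ is also negligible, since it has rank at most $\delta D$ and norm at most $D^{-1/2}$. We may therefore take

$$
X'=U_h\Lambda_h^{1/2}+(1-U_hU_h^\dagger)U_l/\sqrt D,\qquad A'=\Lambda_h\oplus\Pi_l/D .
$$

Here $\Pi_l=U_l^\dagger(1-U_hU_h^\dagger)U_l$ is a projector with rank between $(1-\delta)D$ and $D$.

The two blocks of $A'$ occupy disjoint sets of environment labels. Their weights in $A'^\alpha/\operatorname{Tr}A'^\alpha$ are $\theta$ and $1-\theta$, up to exponentially small errors. The conditional entropy is the weighted average of those of the blocks.

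The first block has conditional entropy $\ln K$. For the second, note that

$$
\big\|X-(1-U_hU_h^\dagger)U_l/\sqrt D\big\|_2\le e^{-c_1N/2}+\big(\operatorname{tr}(D\rho_l-1)^2\big)^{1/2}+\sqrt\delta .
$$

Thus $\Pi_l/D$ is exponentially close to $A$ in trace norm, with the required probability. After normalization, its conditional entropy is $I_c+O(e^{-cN})$. This proves Eq. (10).

### C. Zero rate

Suppose $k=o(N)$. In Case 2, we have $H(p)>1+k/N+\gamma/2$ for large $N$. Apply Eq. (S7) to both $\rho_Q$ and $\rho_{RQ}$, with $\mathcal E=\{a:\lambda_a<\delta/d\}$. The complement of $\mathcal E$ has exponentially small probability. Both states are therefore exponentially close to maximally mixed, and $I_c=-\ln K+O(e^{-cN})$.

In Case 1, $1-\theta$ is exponentially small. In either case, Eq. (10) gives

$$
I_{c,\alpha}=(2\theta-1)\ln K+O(e^{-cN}).
$$

Since $2\theta-1=\tanh[\frac12\ln(Z_1/Z_2)]$, Eq. (11) follows. ∎
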